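\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\varepsilon}

\title{Computing Exactly Pareto-Optimal and Almost Optimal\\ Allocations for a Constant Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible items among a constant number of agents with additive valuations. Testing Pareto-optimality (PO) is coNP-complete already for two agents. Polynomial-time algorithms therefore tend either to relax PO, or to strengthen it to fractional Pareto-optimality (fPO), which rules out many fair allocations. We show that neither is necessary. For goods and every constant $\eps>0$, we compute in polynomial time a set of \emph{exactly} PO allocations such that every allocation is matched by one of them, for all agents at once, up to a factor $1-\eps$. The degree of the polynomial does not depend on $\eps$.

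For constantly many agents, this gives approximation schemes with exactly PO output for Nash welfare, egalitarian welfare and the best achievable maximin share (MMS) ratio, and a polynomial-time algorithm for a $3/4$-MMS and PO allocation. None of these guarantees is achievable with fPO. We prove analogous results for chores, for mixtures of goods and chores (with additive error), and for public decisions with nonnegative utilities and constantly many alternatives per issue. The main idea is that adding a small amount of suitably chosen divisible resources makes exact optimization tractable.
\end{abstract}

\section{Introduction}

Fair division asks for allocations that are both fair and efficient. The standard efficiency requirement is Pareto-optimality (PO): it should be impossible to help one agent without hurting another. With indivisible goods and additive valuations, this is hard even to check. Testing PO is coNP-complete \cite{keijzer}, and remains so for two agents when values are written in binary \cite{aziz}.

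The usual way around this obstacle is \emph{fractional} Pareto-optimality (fPO), which also excludes improvements that split goods and can be checked by linear programming. Barman, Krishnamurthy and Vaish \cite{bkv} showed that fPO is compatible with envy-freeness up to one good (EF1). Garg and Murhekar \cite{gm} found an EF1+PO allocation in polynomial time for a constant number $n$ of agents, by listing the fPO allocations of a slightly perturbed instance.

However, the fPO allocations can miss the fairest part of the Pareto frontier. There are instances in which every one of them leaves some agent with about $1/n$ of her maximin share (MMS), and two-agent instances in which every one of them loses a constant fraction of the maximum Nash welfare (Example~\ref{ex:fpo}). Garg and Murhekar reach the rest of the frontier under a second assumption, that each agent has only constantly many distinct values. Without it, maximizing Nash or egalitarian welfare is NP-hard for $n=2$. Approximation schemes exist, but they round the values, so their output may be dominated, and improving a given allocation to a PO one is NP-hard. This leads to our question: \emph{which parts of the Pareto frontier can be reached in polynomial time, if PO must hold exactly?}

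We show that for constant $n$, every part can be reached up to an arbitrarily small loss. For goods, we compute in polynomial time a set of exactly PO allocations such that, for any allocation whatsoever, some member of the set gives every agent at least a $1-\eps$ fraction of her utility in it (Theorem~\ref{thm:goods}). For constant $n$ and $\eps$, we can therefore compute in polynomial time an exactly PO allocation of goods with any one of the following guarantees (Theorem~\ref{thm:apps}).
\begin{enumerate}
\item Every agent keeps a $1-\eps$ fraction of her utility in a given allocation. With $\eps=0$ this task is NP-hard for two agents \cite{aziz}.
\item The Nash welfare, or the egalitarian welfare, is within a factor $1-\eps$ of the optimum. In the Nash case the allocation is also $(1-\eps)$-EF1, provided the optimum is positive.
\item The MMS ratio is within a factor $1-\eps$ of the best possible in the instance. In particular, we obtain a $3/4$-MMS and PO allocation.
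\end{enumerate}

Our algorithm allows the agents a small amount of fictitious divisible trade, which we call a \emph{cushion}. If an allocation together with a trade is Pareto-optimal in the enlarged economy, then the allocation alone is PO, because any improvement could be combined with the same trade. Dropping the trade at the end costs each agent little. The enlarged economy still contains all the indivisible items, but we show that for a suitable cushion, polynomially many allocations generate its entire Pareto frontier. We can then optimize over it \emph{exactly}.

The same construction handles chores and mixed items. A different one, based on Brouwer's theorem, handles public decisions. Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{|l||l|l|}\hline
Instance type & Loss of agent $i$ & Run-time\\\hline\hline
goods & factor $1-\eps$ & $2^{\poly(n/\eps)}|I|^{O(n^2)}$ (Theorem~\ref{thm:goods})\\\hline
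chores & factor $1+\eps$ in cost & $2^{\poly(n/\eps)}|I|^{O(n^2)}$ (Theorem~\ref{thm:chores})\\\hline
mixed items & $\eps\sum_j|v_{ij}|$ & $2^{\poly(n/\eps)}|I|^{O(n^2)}$ (Theorem~\ref{thm:mixed})\\\hline
public decisions$^*$ & factor $1-\eps$ & $\poly(|I|)$ for constant $n,k,\eps$ (Theorem~\ref{thm:public})\\\hline
\end{tabular}
\caption{Approximating all feasible utility vectors by exactly PO outcomes, under additive valuations. Here $|I|$ is the binary input length. $^*$Nonnegative utilities and $k$ alternatives per issue.}
\label{tab:results}
\end{table}

\subsection{Related Work}

\paragraph{Efficiency through fPO.} Mahara \cite{mahara} computes, for constant $n$, an EF1+fPO allocation with an $e^{-1/e}$ fraction of the maximum Nash welfare. He also reports a gap in the analysis of the pseudo-polynomial algorithm of \cite{gm}, which we do not use. Shah \cite{shah} proves that finding an EF1+fPO allocation of chores is PPAD-complete, and discusses a recent strongly polynomial algorithm for goods. For constant $n$, the fPO allocations of non-degenerate instances can be enumerated \cite{bs,ss}. We borrow from Br\^anzei and Sandomirskiy \cite{bs} the idea of assembling an allocation from one two-agent split per pair of agents, as well as the word ``rich''.

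\paragraph{Approximate efficiency.} For constant $n$, approximation schemes are known for makespan \cite{hs}, for Nash welfare \cite{nr}, and for the whole Pareto frontier \cite{py}. None of them guarantees that its output is PO. Closest to our MMS result, Kulkarni, Mehta and Taki \cite{kmt} obtain a near-optimal MMS ratio together with \emph{approximate} PO for constant $n$. To our knowledge, no earlier scheme for these problems guarantees exact PO under general additive valuations.

\paragraph{Techniques.} That few items deviate from the ratio order is the idea behind core algorithms for knapsack \cite{bz}. Pareto frontiers are also known to be small after a random perturbation of the values \cite{mo}, but such a perturbation changes which allocations are PO. We leave the values unchanged and work in the worst case. Our proofs use a Vitali-type covering argument, blocks of sorted items as in \cite{st}, and a Shapley--Folkman-type bound on split items \cite{starr}.

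\section{Preliminaries}

\paragraph{Problem setting.} An instance $I$ has agents $N=[n]$ with $n\ge2$, items $M=[m]$, and integer values $v_{ij}$. We write $v_i(S)=\sum_{j\in S}v_{ij}$ and let $V\ge1$ bound all $|v_{ij}|$. The items are \emph{goods} if all values are nonnegative, \emph{chores} if all are nonpositive, and \emph{mixed} in general. An \emph{allocation} $\x=(\x_1,\dots,\x_n)$ is a partition of $M$. Its utility vector is $u(\x)=(v_i(\x_i))_{i\in N}$. Vector inequalities are coordinatewise, $e_i$ is a unit vector, and $\one$ is the all-ones vector. A vector $t$ is \emph{attainable} if $u(\x)\ge t$ for some allocation $\x$. Throughout, $\eps\in(0,1)$.

\paragraph{Pareto-optimality.} A vector $r'$ \emph{dominates} $r$ if $r'\ge r$ and $r'\ne r$. An allocation is PO if its utility vector is not dominated by that of any allocation, and fPO if it is not dominated by that of any fractional allocation. Both properties survive multiplying an agent's values by a positive rational, which we do freely.

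\paragraph{Fairness notions.} The Nash welfare of $\x$ is $(\prod_i v_i(\x_i))^{1/n}$ and its egalitarian welfare is $\min_i v_i(\x_i)$. An allocation of goods is \emph{$\alpha$-EF1} if for all $i,h$ with $\x_h\neq\emptyset$, some $j\in\x_h$ satisfies $v_i(\x_i)\ge\alpha\, v_i(\x_h\setminus\{j\})$. The maximin share of $i$ is $\mu_i=\max_{\y}\min_h v_i(\y_h)$, and $\x$ is \emph{$\alpha$-MMS} if $v_i(\x_i)\ge\alpha\mu_i$ for all $i$.

\begin{example}[Limits of fPO]\label{ex:fpo}
Take $2n-1$ goods with $v_{ij}=s_j(1+\tau)^{ij}$, where $s_j=1$ for odd $j$, $s_j=n$ for even $j$, and $\tau>0$ is a small rational. For $h<i$ and $j<j'$ we have $v_{hj}v_{ij'}>v_{hj'}v_{ij}$. So if $h$ holds $j'$ and $i$ holds $j$, a fractional swap helps both. The bundles of an fPO allocation are therefore intervals. Some agent has no even good, so she has at most one good, and her utility is at most $1+o(1)$ as $\tau\to0$. In contrast, the $n-1$ even goods and the set of all odd goods form $n$ bundles, each worth at least $n$ to everyone. Thus fPO cannot guarantee more than $1/n$ of the maximin share or of the optimal egalitarian welfare. For $n=2$, it cannot guarantee more than $\sqrt3/2$ of the optimal Nash welfare.
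\end{example}

\paragraph{Cushions.} The next definition is the basis of our approach.

\begin{definition}
A \emph{$\delta$-cushion} is a compact set $Z\subseteq[-\delta,\delta]^n$ containing $0$. A list $\cL$ of allocations is \emph{rich} for $Z$ if for every allocation $\x$ and every $z\in Z$, there are $\y\in\cL$ and $z'\in Z$ with
\[u(\y)+z'\ge u(\x)+z.\]
\end{definition}

Note that this inequality has no error term. Given a target $t\in\R^n$, consider the program
\begin{equation}\label{eq:prog}
\text{maximize }\ \one\cdot(u(\y)+z)\quad\text{subject to}\quad \y\in\cL,\quad z\in Z,\quad u(\y)+z\ge t.
\end{equation}

\begin{lemma}\label{lem:cert}
Let $\cL$ be rich for a $\delta$-cushion $Z$. If $t$ is attainable, then \eqref{eq:prog} is feasible. If $(\y,z)$ is optimal in \eqref{eq:prog}, then $\y$ is PO and $u(\y)\ge t-\delta\one$.
\end{lemma}
\begin{proof}
For feasibility, apply richness to an allocation attaining $t$ and to $0\in Z$. If an allocation $\x$ dominated $\y$, then richness applied to $(\x,z)$ would give a feasible pair with a strictly larger objective. Finally, $u(\y)\ge t-z\ge t-\delta\one$.
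\end{proof}

\section{Finding a cushion with a short rich list}\label{sec:core}

In this section the values are rationals of arbitrary sign. We are given $\delta\in(0,1)$, $B\ge1$, a set $F\subseteq M$ of exceptional items, and a nonempty set $E_j\subseteq N$ of \emph{eligible} agents for each item, such that
\begin{equation}\label{eq:mass}
\sum_{j\notin F}\ \max_{i\in E_j}|v_{ij}|\le B.
\end{equation}
An allocation is \emph{admissible} if every item goes to an eligible agent. We construct a list that is rich \emph{among admissible allocations}, meaning that the definition holds for all admissible $\x$. We will take $E_j=N$ everywhere except for chores. Set
\[\eta=\frac{\delta}{4nB},\qquad K=\left\lceil 9/\eta^2\right\rceil.\]

\paragraph{The line of a pair.} Fix a pair $\pi=\{h,i\}$ with $h<i$. The objects below depend on $\pi$, which we omit from the notation when it is clear. An item $j\notin F$ with $h,i\in E_j$ is \emph{contested} if $v_{hj}v_{ij}>0$. A contested item \emph{favors $h$} if both values are positive and $h$ holds it, or both are negative and $i$ holds it. Favoring $i$ is defined symmetrically. Put
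\[\ell_j=|v_{hj}|+|v_{ij}|,\qquad \theta_j=|v_{hj}|/\ell_j,\qquad d(\theta)=\theta e_h-(1-\theta)e_i.\]
Switching $j$ from favoring $i$ to favoring $h$ adds $\ell_jd(\theta_j)$ to the utility vector. Moreover,
\begin{equation}\label{eq:d}
d(\theta)-d(\theta')=(\theta-\theta')(e_h+e_i).
\end{equation}
Sort the contested items by nonincreasing $\theta_j$, breaking ties by increasing index. In this order, give them consecutive closed intervals $J_j=[a_j,b_j]$ of length $\ell_j$, starting at $0$. These fill a segment $[0,L]$, and $L\le2B$ by \eqref{eq:mass}.

The \emph{reach} of $j$ is the interval $R_j=[a_j-\ell_j/\eta,\ b_j+\ell_j/\eta]$. We call $j$ \emph{crowded} if more than $K$ contested items $j'$, counting $j$ itself, satisfy $\ell_{j'}\ge\ell_j$ and $R_{j'}\cap R_j\ne\emptyset$.

\begin{lemma}\label{lem:crowd}
Every point lies in the reaches of at most $K$ uncrowded items. The crowded items have total length at most $\eta L$.
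\end{lemma}
\begin{proof}
If $K+1$ reaches share a point, then the shortest of these items is crowded. This proves the first claim.

Extend each $R_j$ by its own length on both sides, obtaining an interval $R_j^+$ of length at most $9\ell_j/\eta$. If $\ell_{j'}\ge\ell_j$ and $R_{j'}$ meets $R_j$, then $J_j\subseteq R_j\subseteq R_{j'}^+$. So when $j$ is crowded, every point of $J_j$ lies in more than $K$ extended intervals. The intervals $J_j$ have disjoint interiors, and hence
\[K\sum_{j\text{ crowded}}\ell_j\ \le\ \sum_{j}|R_j^+|\ \le\ 9L/\eta.\qedhere\]
\end{proof}

\paragraph{The cushion.} We let the pair trade a full divisible copy of each crowded item, and an $\eta$-fraction of a copy of every other contested item. Formally, define step functions on $[0,L]$ as follows. In the interior of $J_j$, let $\theta(s)=\theta_j$, and let $\lambda(s)=1$ if $j$ is crowded and $\lambda(s)=\eta$ otherwise. For a \emph{position} $p\in[0,L]$, put
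\[\gamma_\pi(p)=\int_0^p\lambda(s)\,d(\theta(s))\,\mathrm{d}s,\qquad\text{and let}\qquad Z=\Big\{\sum_\pi\gamma_\pi(p_\pi): p_\pi\in[0,L_\pi]\text{ for every pair }\pi\Big\}.\]
By Lemma~\ref{lem:crowd}, $\int_0^L\lambda\le2\eta L\le\delta/n$. Each agent belongs to $n-1$ pairs, so $Z$ is a $\delta$-cushion.

\paragraph{The list.} A contested item $j$ is \emph{free} at position $p$ if $p\in J_j$, or if $j$ is uncrowded and $p\in R_j$. By Lemma~\ref{lem:crowd}, at most $K+2$ items are free at any position. For every other item $j\notin F$ with $h,i\in E_j$, the pair names a \emph{winner}:
\begin{itemize}
\item If $j$ is contested and $b_j<p$, the winner is the holder with whom $j$ favors $h$.
\item If $j$ is contested and $a_j>p$, the winner is the holder with whom $j$ favors $i$.
\item If $j$ is not contested, the winner is the agent with the larger value for $j$. If both values are zero, it is $i$.
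\end{itemize}
The endpoints of the intervals $J_j$ and $R_j$ cut $[0,L]$ into at most $6m+1$ \emph{pieces}, each a point or an open interval. The free items and the winners depend only on the piece containing $p$. Algorithm~\ref{alg:list} tries all combinations of pieces.

\begin{algorithm}[t]
\caption{Computing a rich list}\label{alg:list}
\begin{algorithmic}[1]
\State $\cL\gets\emptyset$
\For{each choice of one piece for every pair of agents}
\State $O\gets F\cup\{j: j\text{ is free for some pair}\}$
\If{each $j\notin O$ has an eligible agent who wins it against all other eligible agents}
\State Give each $j\notin O$ to that agent \Comment{She is unique}
\State Add to $\cL$ all admissible completions of this partial allocation
\EndIf
\EndFor
\State \Return $\cL$
\end{algorithmic}
\end{algorithm}

The next lemma is the heart of the proof. An item that is not free can be passed to its winner, because the cushion can compensate the other agent at a rate that is at least as good.

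\begin{lemma}\label{lem:rich}
The list $\cL$ is rich for $Z$ among admissible allocations.
\end{lemma}
\begin{proof}
A \emph{state} consists of an admissible allocation $\x$ and a position $p_\pi$ for each pair. Its utility is $U=u(\x)+\sum_\pi\gamma_\pi(p_\pi)$.

We first define a potential to break ties. Choose $\Lambda>1$ larger than every ratio $\ell_j/\ell_{j'}$ on every line. Let $\psi_{ij}=i\Lambda^j$ if $v_{ij}\ge0$, and $\psi_{ij}=-i\Lambda^j$ otherwise. On the line of a pair $h<i$, let $g_j=(h-i)\Lambda^j/\ell_j$, and let $g(s)=g_j$ in the interior of $J_j$. Then $g_j$ is strictly decreasing in the index $j$. Set
\[\Psi=\sum_{i}\sum_{j\in\x_i}\psi_{ij}+\sum_\pi\int_0^{p_\pi}\lambda_\pi(s)g_\pi(s)\,\mathrm{d}s.\]
Switching a contested item $j$ from favoring $i$ to favoring $h$ changes $\Psi$ by $\ell_jg_j$, whatever the sign of its values.

Fix any state. Among the states whose utility is coordinatewise at least as large, choose one that lexicographically maximizes $(\one\cdot U,\Psi)$. It exists by compactness. We show that its allocation is in $\cL$.

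Suppose that an item $j$ has a winner in a pair $\{h,i\}$, where $h<i$, but is held by the other member of the pair. Let $p$ be the position of this pair. In each of three cases we obtain a state with no smaller $U$ and a lexicographically larger objective.

\emph{Case 1: $j$ is not contested.} Its value is nonnegative for the winner and nonpositive for the holder. Passing it to the winner lowers no coordinate of $U$. This increases $\one\cdot U$ unless both values are zero, and in that case it increases $\Psi$.

\emph{Case 2: $j$ is contested and $b_j<p$.} Then $j$ currently favors $i$. We have $\int_{a_j}^p\lambda\ge\ell_j$. Indeed, if $j$ is crowded then $\lambda=1$ on $J_j$, and otherwise $p>b_j+\ell_j/\eta$ and $\lambda\ge\eta$. Choose $p'\in[a_j,p)$ with $\int_{p'}^p\lambda=\ell_j$. Switch $j$ to favor $h$, and move the position to $p'$. By \eqref{eq:d}, the changes are
\[\Delta U=\Big(\int_{p'}^p\lambda(s)(\theta_j-\theta(s))\,\mathrm{d}s\Big)(e_h+e_i),\qquad \Delta\Psi=\int_{p'}^p\lambda(s)(g_j-g(s))\,\mathrm{d}s.\]
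As $\theta$ is nonincreasing, $\Delta U\ge0$. If $\Delta U=0$, then every item whose interval meets $(p',p)$ has ratio $\theta_j$, and so has index at least $j$. Hence $g\le g_j$ on $(p',p)$, with strict inequality on the nonempty interval $(\max\{p',b_j\},p)$. Thus $\Delta\Psi>0$.

\emph{Case 3: $j$ is contested and $a_j>p$.} In the same way, choose $p'\in(p,b_j]$ with $\int_p^{p'}\lambda=\ell_j$. Switch $j$ to favor $i$ and move the position to $p'$. Then $\Delta U=\big(\int_p^{p'}\lambda\cdot(\theta-\theta_j)\big)(e_h+e_i)\ge0$. If this is zero, the items met have ratio $\theta_j$ and index at most $j$, and at least one has a smaller index. Thus $\Delta\Psi=\int_p^{p'}\lambda\cdot(g-g_j)>0$.

Each case contradicts the choice of the state. So if an item is outside $F$ and is free for no pair, its holder wins it against every other eligible agent. Algorithm~\ref{alg:list} therefore lists the allocation when it selects the pieces containing the positions $p_\pi$.
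\end{proof}

The list has at most $(6m+1)^{\binom n2}\,n^{|F|+\binom n2(K+2)}$ members. Each $\gamma_\pi$ traces a polygonal curve with at most $m$ segments, and choosing one segment for each pair gives an affine image of a cube. We have shown:

\begin{theorem}\label{thm:core}
Under assumption \eqref{eq:mass}, a $\delta$-cushion $Z$ and a list that is rich for $Z$ among admissible allocations can be computed in time $n^{|F|}\,2^{\poly(nB/\delta)}\,|I|^{O(n^2)}$. The set $Z$ is a union of at most $m^{\binom n2}$ explicit affine images of $[0,1]^{\binom n2}$.
\end{theorem}

In particular, \eqref{eq:prog} can be solved exactly within the same time bound, using one linear program for each listed allocation and each cube.

\section{Finding PO allocations of goods}\label{sec:goods}

Call a set $\cP$ of allocations an \emph{$\eps$-cover} if for every allocation $\x$, some $\y\in\cP$ has $u(\y)\ge(1-\eps)u(\x)$. To obtain a multiplicative guarantee, we want to scale each agent's target to $1$. This violates \eqref{eq:mass} if an agent's target is tiny compared with her value for $M$. We show that such a target can first be raised, at little cost to the others.

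Let $q=\lceil n^2/\delta\rceil$. Let $T_i$ consist of the $q$ most valuable goods of agent $i$, or of all goods if $m<q$.

\begin{lemma}\label{lem:raise}
If $t\ge0$ is attainable in an instance with goods, then so is the vector $t^+$ given by
\[t_i^+=\max\{(1-\delta)t_i,\ v_i(M\setminus T_i)/q\}.\]
\end{lemma}
\begin{proof}
Let $u(\x)\ge t$. For each agent, sort the goods by nonincreasing value and cut them into blocks of size $q$, followed by a remainder of size less than $q$. Form a bipartite graph that joins each full block of each agent to its goods. Blocks have degree $q$, and goods have degree at most $n\le q$. By K\H{o}nig's edge-coloring theorem, the edges split into $q$ matchings. Each matching covers all blocks, and each good is covered by at most $n$ matchings.

For any one matching, modify $\x$ by giving each matched good to the agent whose block it is matched to. The good that $i$ receives from a block is worth at least $1/q$ of her next block, or of her remainder if there is no next block. Her new utility is therefore at least $v_i(M\setminus T_i)/q$.

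For each agent with positive utility in $\x$, consider the fraction of that utility which comes from matched goods. Summed over all agents and all $q$ matchings, these fractions total at most $n^2$. So for some matching each of them is at most $n^2/q\le\delta$. With this matching, every agent also keeps at least $(1-\delta)v_i(\x_i)$.
\end{proof}

\begin{algorithm}[t]
\caption{Computing an $\eps$-cover of PO allocations of goods}\label{alg:goods}
\begin{algorithmic}[1]
\State $\delta\gets1/\lceil3/\eps\rceil$, \ $q\gets\lceil n^2/\delta\rceil$, \ $F\gets\bigcup_iT_i$, \ $\cP\gets\emptyset$
\State $G\gets\{0\}\cup\{(1-\delta)^{-r}: r=0,1,2,\dots,\ (1-\delta)^{-r}\le mV\}$
\For{$t\in G^n$}
\State Compute $t^+$ from the original values
\State For each $i$ with $t_i^+>0$, rescale her values and target so that $t_i^+=1$
\State Compute $Z$ and $\cL$ by Theorem~\ref{thm:core}, with $B=nq$ and all $E_j=N$
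\If{\eqref{eq:prog} is feasible for the target $t^+$}
\State Add the allocation of an optimal solution to $\cP$
\EndIf
\EndFor
\State \Return $\cP$
\end{algorithmic}
\end{algorithm}

This leads to Algorithm~\ref{alg:goods} and to our main result.

\begin{theorem}\label{thm:goods}
For goods with additive valuations, an $\eps$-cover consisting only of PO allocations can be computed in time $2^{\poly(n/\eps)}|I|^{O(n^2)}$.
\end{theorem}
\begin{proof}
After rescaling, $v_i(M\setminus F)\le q$ for each agent. This includes agents with $t_i^+=0$, for whom $v_i(M\setminus F)=0$. So \eqref{eq:mass} holds with $B=nq$ in every iteration, and every member of $\cP$ is PO by Lemma~\ref{lem:cert}.

Let $\x$ be any allocation. Its utilities are integers in $[0,mV]$, so some $t\in G^n$ satisfies $(1-\delta)u(\x)\le t\le u(\x)$. By Lemma~\ref{lem:raise}, $t^+$ is attainable. By Lemma~\ref{lem:cert}, this iteration adds an allocation $\y$ that gives at least $1-\delta$ to each agent whose rescaled target is $1$. The other agents have target $0$. In the original units,
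\[u(\y)\ge(1-\delta)t^+\ge(1-\delta)^3u(\x)\ge(1-\eps)u(\x).\]
Finally, $|G|$ and the length of each rescaled instance are polynomial in $|I|$ and $1/\eps$, while $|F|$ and $B$ are $O(n^3/\eps)$. The time bound follows from Theorem~\ref{thm:core}.
\end{proof}

We now turn to fairness. We first need a robust form of the argument of Caragiannis et al.\ \cite{ckm} that maximum Nash welfare implies EF1.

\begin{lemma}\label{lem:ef1}
Let $\y$ be an allocation of goods in which all utilities are positive. If $\y$ is not $(1-\eps)$-EF1, then the product of the utilities can be increased by a factor of at least $1+\eps^2/8$.
\end{lemma}
\begin{proof}
Let the condition fail for $i$ towards $h$, and scale so that $v_i(\y_i)=1$. Put $A=v_i(\y_h)$ and $g=\max_{j\in\y_h}v_{ij}$. Then $A-g>1+\eps$. Order the goods of $\y_h$ with $v_{ij}>0$ by nondecreasing $v_{hj}/v_{ij}$, and let $S$ be the shortest prefix with $s=v_i(S)\ge\eps/2$. Then $s<\eps/2+g$, so $\beta=A-1-s>\eps/2$. The ordering gives $v_h(S)\le(s/A)v_h(\y_h)$. Moving $S$ to $i$ multiplies the product by at least
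\[(1+s)\Big(1-\frac sA\Big)=1+\frac{s\beta}{1+s+\beta}\ge1+\frac{\eps^2/4}{1+\eps}\ge1+\frac{\eps^2}{8},\]
since $s\beta/(1+s+\beta)$ is increasing in both $s$ and $\beta$.
\end{proof}

\begin{theorem}\label{thm:apps}
For goods with additive valuations and constant $n$ and $\eps$, each of the following can be computed in polynomial time.
\begin{enumerate}
\item[(i)] Given an allocation $\x$, a PO allocation $\y$ with $u(\y)\ge(1-\eps)u(\x)$.
\item[(ii)] A PO allocation with at least $1-\eps$ times the optimal egalitarian welfare.
\item[(iii)] A PO allocation with at least $1-\eps$ times the optimal Nash welfare, which is also $(1-\eps)$-EF1 if that optimum is positive.
\item[(iv)] A PO allocation that is $(1-\eps)\alpha$-MMS for every $\alpha$ for which the instance has an $\alpha$-MMS allocation. In particular, a $3/4$-MMS and PO allocation.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i) and (ii), search the cover of Theorem~\ref{thm:goods}.

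For (iii), take the member of highest Nash welfare in an $\eps^2/(10n)$-cover. Its product of utilities is at least $1-\eps^2/10$ times the optimal product. Since $(1-\eps^2/10)(1+\eps^2/8)>1$, Lemma~\ref{lem:ef1} gives the fairness claim.

For (iv), Woeginger's approximation scheme \cite{woe} computes numbers $\tilde\mu_i\in[(1-\eps/2)\mu_i,\mu_i]$. If all are zero, any PO allocation will do. Otherwise, choose $\y$ in an $\eps/2$-cover to maximize the minimum of $v_i(\y_i)/\tilde\mu_i$ over agents with $\tilde\mu_i>0$. This minimum is at least $(1-\eps/2)\alpha$, so $v_i(\y_i)\ge(1-\eps)\alpha\mu_i$ for all $i$. Every instance has a $(3/4+3/3836)$-MMS allocation \cite{ag}, so a small enough constant $\eps$ gives the last claim.
\end{proof}

\section{Finding PO allocations of chores and mixed items}

For chores we write $c_{ij}=-v_{ij}\ge0$. Here we obtain \eqref{eq:mass} by choosing an objective that never gives a chore to an agent for whom it is disproportionately costly.

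\begin{theorem}\label{thm:chores}
For chores with additive costs, one can compute in time $2^{\poly(n/\eps)}|I|^{O(n^2)}$ a set $\cP$ of PO allocations such that for every allocation $\x$, some $\y\in\cP$ has $c_i(\y_i)\le(1+\eps)c_i(\x_i)$ for all $i$.
\end{theorem}
\begin{proof}
Let $\delta=1/\lceil7/\eps\rceil$ and $\kappa=\delta/n$. Try every vector $t$ whose entries are either $1/4$ or powers of $1+\delta$ in $[1,2mV]$. For each one, divide the costs of agent $i$ by $t_i$ and put $\bar c_j=\min_ic_{ij}$. Skip $t$ if $\sum_j\bar c_j>n$. Otherwise set
\[E_j=\{i:\kappa c_{ij}\le(1+\kappa)\bar c_j\}.\]
Then \eqref{eq:mass} holds with $F=\emptyset$ and $B=n(1+\kappa)/\kappa$. Compute $Z$ and $\cL$ by Theorem~\ref{thm:core}. By linear programming, find $(\y,z)\in\cL\times Z$ minimizing
\[\Phi(\y,z)=\max_iC_i+\kappa\sum_iC_i,\qquad\text{where } C_i=c_i(\y_i)-z_i,\]
and add $\y$ to $\cP$.

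If an allocation gives $j$ to an ineligible agent $h$, then moving $j$ to an agent with cost $\bar c_j$ changes $\Phi$ by at most $(1+\kappa)\bar c_j-\kappa c_{hj}<0$. So every minimizer of $\Phi$ over all allocations and all of $Z$ is admissible. By richness, our pair $(\y,z)$ is such a global minimizer. As $\Phi$ is strictly increasing in each $C_i$, the allocation $\y$ is PO.

Given $\x$, let $t_i=1/4$ if $c_i(\x_i)=0$, and otherwise let $t_i$ be the least power of $1+\delta$ that is at least $c_i(\x_i)$. After scaling, each agent has cost at most $1$ in $\x$. So $t$ is not skipped, and $\Phi(\y,z)\le\Phi(\x,0)\le1+\delta$. Every $C_i\ge-\delta$, hence $\max_iC_i\le1+\delta+\delta^2$. In the original units this gives $c_i(\y_i)\le(1+\delta)^2t_i$. If $c_i(\x_i)=0$, the bound is less than $1$, so $c_i(\y_i)=0$ by integrality. Otherwise it is at most $(1+\delta)^3c_i(\x_i)\le(1+\eps)c_i(\x_i)$.
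\end{proof}

With mixed items, positive and negative values can cancel, and we use an additive error.

\begin{theorem}\label{thm:mixed}
For additive valuations of arbitrary signs, one can compute in time $2^{\poly(n/\eps)}|I|^{O(n^2)}$ a set $\cP$ of PO allocations such that for every allocation $\x$, some $\y\in\cP$ has $v_i(\y_i)\ge v_i(\x_i)-\eps\sum_j|v_{ij}|$ for all $i$.
\end{theorem}
\begin{proof}
The guarantee is trivial for an agent whose values are all zero. Scale the other agents so that $\sum_j|v_{ij}|=1$. Apply Theorem~\ref{thm:core} with $F=\emptyset$, $B=n$, all $E_j=N$ and $\delta=1/\lceil2/\eps\rceil$. Solve \eqref{eq:prog} for every target in $[-1,1]^n$ whose entries are multiples of $\delta$, and collect the resulting allocations. Lemma~\ref{lem:cert}, applied to $u(\x)$ rounded down to this grid, gives a loss of at most $2\delta\le\eps$.
\end{proof}

\section{Finding PO outcomes of public decisions}

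In a \emph{public decision} instance \cite{cfs}, each issue $j\in M$ has $k\ge2$ alternatives. Alternative $a\in[k]$ gives the agents a utility vector $\mathbf{v}_{ja}\in\{0,\dots,V\}^n$. An \emph{outcome} $\x$ picks an alternative $x_j$ for each issue, and $u(\x)=\sum_j\mathbf{v}_{jx_j}$. This model includes goods with nonnegative additive externalities. PO and $\eps$-covers are defined as before. One change can now affect all agents, so the pairwise construction does not apply, and we obtain the cushion from a fixed point. In this section $n$, $k$ and $\eps$ are constants, and $\delta=1/\lceil4/\eps\rceil$.

\paragraph{Normalization.} Let $v_{ij}=\max_a(\mathbf{v}_{ja})_i$. The proof of Lemma~\ref{lem:raise} remains valid if giving $j$ to $i$ means choosing her favorite alternative. We run the loop of Algorithm~\ref{alg:goods}. After rescaling, each iteration has a target $t\in\{0,1\}^n$ and a set $F$ with $|F|\le nq$ and
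\[\sum_{j\notin F}s_j\le B=nq,\qquad\text{where } s_j=\max_iv_{ij}.\]
It suffices to give a procedure that only ever outputs PO outcomes, and that outputs one with $u(\x)\ge t-2\delta\one$ whenever $t$ is attainable. The resulting cover has ratio $(1-\delta)^2(1-2\delta)\ge1-\eps$.

\paragraph{Three sizes of issues.} Rank the issues outside $F$ by nonincreasing $s_j$. Define
\[L_0=0,\qquad L_{r+1}=L_r+\lceil nB\,k^{nq+L_r+1}/\delta\rceil.\]
For some $r<\lceil kB/\delta\rceil$, the issues with ranks in $(L_r,L_{r+1}]$ have $\sum s_j\le\delta/k$. Call these \emph{medium}, call later issues \emph{small}, and call earlier issues and those in $F$ \emph{large}. A \emph{pattern} $\sigma$ is a choice of alternatives on the large issues, and $u(\sigma)$ is its utility vector. The number $D$ of patterns is at most the constant $k^{nq+L_r}$. Every small issue satisfies
\begin{equation}\label{eq:small}
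s_j\le B/L_{r+1}\le\delta/(nkD).
\end{equation}

\paragraph{Candidates.} Let $\Lambda=n!\,V^n+2$ and $\psi_{ja}=\Lambda^{jk+a}$. A choice $\xi$ of alternatives on the small issues is a \emph{candidate} if, for some $w\in\R^n$, each $\xi_j$ maximizes $\psi_{ja}+w\cdot\mathbf{v}_{ja}$ over $a$.

\begin{lemma}\label{lem:cand}
For every $w$, at most $n$ small issues have more than one maximizer. The candidates can be listed in polynomial time.
\end{lemma}
\begin{proof}
Suppose that $n+1$ issues $j$ each have distinct maximizers $a_j,b_j$. The vectors $\mathbf{v}_{ja_j}-\mathbf{v}_{jb_j}$ are linearly dependent. Rescaling agents does not affect linear relations, so by Cramer's rule there is a nonzero integer relation with coefficients $|\rho_j|\le n!\,V^n$. The ties then imply $\sum_j\rho_j(\psi_{ja_j}-\psi_{jb_j})=0$. This is impossible, because the $\psi_{ja}$ are distinct powers of $\Lambda$ and $|\rho_j|\le\Lambda-2$.

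The sets of maximizers are constant on each face of an arrangement of at most $mk^2$ hyperplanes in $\R^n$. Its faces can be listed in polynomial time \cite{eos}, and each gives at most $k^n$ candidates.
\end{proof}

Let $P_j$ be the convex hull of $\mathbf{v}_{j1},\dots,\mathbf{v}_{jk}$, and define the Minkowski sums
\[Q=\sum_{j\text{ medium}}kP_j,\qquad X_\sigma=u(\sigma)+Q+\sum_{j\text{ small}}P_j.\]
For a pattern $\sigma$ and a candidate $\xi$, call a point $f\in u(\sigma)+Q+u(\xi)$ \emph{exposed} if $f\ge t-\delta\one$ and no point of any $X_{\sigma'}$ dominates $f$.

\begin{lemma}\label{lem:exposed}
If an exposed point exists, then a PO outcome $\x$ with $u(\x)\ge t-2\delta\one$ can be found in polynomial time.
\end{lemma}
\begin{proof}
In fixed dimension, inequality descriptions of these Minkowski sums can be computed in polynomial time \cite{gs}. For each $\sigma$ and $\xi$, the existence of an exposed point is then a sentence with $2n$ real variables and polynomially many linear inequalities. Eliminating the variables one at a time \cite{fr} decides it and finds a rational witness $f$ in polynomial time.

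By linear programming, write the $Q$-part of $f$ as $\sum y_{ja}\mathbf{v}_{ja}$, with $y\ge0$ and $\sum_ay_{ja}=k$ for each medium issue. For each such issue pick an alternative with $y_{ja}\ge1$. Together with $\sigma$ and $\xi$, this gives an outcome $\x$ with
\[z=f-u(\x)\in\sum_{j\text{ medium}}(k-1)P_j.\]
Hence $z\le\delta\one$ and $u(\x)\ge t-2\delta\one$. For every outcome $\x'$, the point $u(\x')+z$ lies in some $X_{\sigma'}$, so it does not dominate $f$. Thus $\x$ is PO.
\end{proof}

It remains to show that an exposed point exists. We add divisible copies of a few small issues, chosen so that the optima of all patterns can be rounded simultaneously.

\begin{lemma}\label{lem:brouwer}
If $t$ is attainable, then an exposed point exists.
\end{lemma}
\begin{proof}
Let $\lambda$ assign a number $\lambda_j\in[0,k-1]$ to each small issue. For each pattern $\sigma$, consider variables $\tau\ge-1$ and $y_{ja}\ge0$ for the medium and small issues, subject to
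\[\sum_ay_{ja}=\begin{cases}k&j\text{ medium},\\1+\lambda_j&j\text{ small},\end{cases}\qquad U:=u(\sigma)+\sum_{j,a}y_{ja}\mathbf{v}_{ja}\ \ge\ t+\tau\one.\]
This region is nonempty and bounded. Maximize lexicographically $\tau$, then $\one\cdot U$, then $\sum\psi_{ja}y_{ja}$, and then the individual $y_{ja}$ in a fixed order. Call the unique optimum $y^\sigma(\lambda)$.

The optimum is continuous in $\lambda$. Indeed, $\lambda$ affects only the right-hand side. Each of the finitely many lexicographically dual feasible bases is therefore optimal on a closed set of parameters, on which its solution is affine, and these sets cover the domain.

Moreover, $y^\sigma(\lambda)$ maximizes $\sum\psi_{ja}y_{ja}$ among solutions with the same $U$. By linear programming duality, there is a $w\in\R^n$ such that $y^\sigma_{ja}(\lambda)>0$ only if $a$ maximizes $\psi_{ja}+w\cdot\mathbf{v}_{ja}$. By Lemma~\ref{lem:cand}, at most $n$ small issues are \emph{split}, that is, have two or more positive variables.

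The map with coordinates
\[\lambda\ \longmapsto\ \min\Big\{k-1,\ \max_\sigma\big(1+\lambda_j-\max_ay^\sigma_{ja}(\lambda)\big)\Big\}\]
is continuous from the cube of parameters to itself. By Brouwer's theorem it has a fixed point $\lambda$, which has two properties.
\begin{enumerate}
\item[(a)] For every $\sigma$ and every small $j$, we have $\max_ay^\sigma_{ja}\ge1$. If $\lambda_j<k-1$, this follows from the fixed point equation. If $\lambda_j=k-1$, it holds because the $k$ variables sum to $k$.
\item[(b)] At most $nD$ coordinates of $\lambda$ are positive, since $\lambda_j>0$ requires $j$ to be split for some pattern.
\end{enumerate}

At this $\lambda$, choose a pattern $\sigma$ whose optimum has the lexicographically largest $(\tau,\one\cdot U)$. Since $t$ is attainable and utilities are nonnegative, $\tau\ge0$. By (a), choose for each small issue an alternative $\xi_j$ with $y^\sigma_{j\xi_j}\ge1$. Then $\xi$ is a candidate, and
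\[z=\sum_{j\text{ small}}\sum_ay^\sigma_{ja}\mathbf{v}_{ja}-u(\xi)\ \in\ \sum_{j\text{ small}}\lambda_jP_j.\]
By (b) and \eqref{eq:small}, $z\le\delta\one$. So $f=U-z$ lies in $u(\sigma)+Q+u(\xi)$ and satisfies $f\ge t-\delta\one$. Suppose that some $f'\in X_{\sigma'}$ dominates $f$. Then $f'+z$ is the utility vector of a feasible solution for $\sigma'$, with the same $\tau$ and a larger sum. This contradicts the choice of $\sigma$, so $f$ is exposed.
\end{proof}

The algorithm never computes the fixed point. It searches for an exposed point as in Lemma~\ref{lem:exposed}, and outputs nothing for a target that has none. We conclude:

\begin{theorem}\label{thm:public}
For public decisions with nonnegative additive utilities, and constant $n$, $k$ and $\eps$, an $\eps$-cover consisting only of PO outcomes can be computed in polynomial time.
\end{theorem}

\section{Discussion}

For a constant number of agents with additive valuations, we showed that exact Pareto-optimality can be added to an approximation of any attainable utility vector. A restriction on $n$ is necessary in Theorem~\ref{thm:goods} unless $\mathsf{P}=\mathsf{NP}$, since maximizing Nash welfare is APX-hard \cite{lee}.

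Three questions remain open. First, Theorem~\ref{thm:apps}(iii) gives exact PO but only approximate EF1. We do not know whether exact EF1, exact PO and near-optimal Nash welfare can be obtained together in polynomial time for constant $n$. Second, our run-time is exponential in $\poly(1/\eps)$ for private items, and its dependence on $1/\eps$ is a tower of exponentials for public decisions. We do not know whether a fully polynomial scheme exists, even for two agents. Finally, it would be interesting to find cushions with short rich lists under feasibility constraints, such as cardinality or matroid constraints.

\end{document}
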